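# INVERSE LINEAR BANDITS WITHOUT THE OPTIMAL REWARD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In inverse linear bandits, an observer estimates the reward parameter from the actions of a learning agent. Existing estimators also need the optimal reward $\mu^*$. We ask when the actions of LinUCB already reveal it. For every finite action set and almost every parameter, the answer is determined by a John ellipsoid: $\mu^*$ is learnable exactly when the optimal action and the ellipsoid's contact actions affinely span $\mathbb R^d$. More generally, each linear functional of the parameter is either not learnable, or learnable with the same asymptotic variance, at the scale $(\log T)^{-1/2}$, as if all $T$ rewards were visible. One linear program attains this variance. It reproduces the demonstrator's own estimate of each learnable functional to within $O(\log\log T/\log T)$. On the unit ball with $d\ge3$ more is true: after a short initial period, the actions determine every realized reward exactly.

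## 1 INTRODUCTION

Inverse reinforcement learning (IRL) infers rewards from behavior (Ng & Russell, 2000). Optimal behavior is compatible with many reward functions. A learner's behavior is more informative, because the way it explores reflects how poor each alternative looks. Guo et al. (2022) used this to estimate multi-armed bandit rewards from one demonstration, and Guha et al. (2024) treated linear bandits under Phased Elimination. The paper *Inverse Linear Bandits via Linear Programs*, henceforth ILB, covers LinUCB and general action sets. Its error is optimal up to a polynomial in $d$ and $\log T$.

Two limitations remain. First, these works take the optimal reward $\mu^*$, or an approximation, as an input. ILB justifies this with action sets that have a constant coordinate, where all rewards can be shifted together. Most action sets admit no such shift.

Second, the logarithmic factors can exceed the signal. On a fixed finite instance, ILB's error bound for LinUCB grows like $\sqrt{\log T}$ for any action not parallel to the optimal one. On a multi-armed bandit with $\mu^*$ given exactly, its Algorithm 5 assigns the reward $\mu^*$ to every played arm.

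We therefore ask: *when do LinUCB's actions determine the optimal reward, and how much accuracy is lost by not seeing the rewards?* One might guess that $\mu^*$ is learnable unless the action set lies in a hyperplane. This is false. What matters is whether the actions that LinUCB *keeps exploring* lie in a hyperplane, and that depends on the parameter.

**Our Contributions.**

- For finite action sets, we identify a subspace $L$ of dimension $d-1$ or $d$. For almost every $\theta^*$, the functional $\langle z,\theta^*\rangle$ is learnable from actions if and only if $z\in L$. In particular, $\mu^*$ is learnable if and only if $L=\mathbb R^d$ (Corollary 1).
- We give a linear program (LP) that uses neither $\mu^*$ nor the demonstrator's failure probability. On $L$ it attains, with the exact constant, a lower bound that holds even for observers who see the rewards (Theorems 2 and 4).
- On the unit ball with $d\ge3$, we reconstruct the realized rewards and the demonstrator's estimate exactly (Theorem 3).

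For example, on the hypercube, $\mu^*$ is learnable precisely when $2\|\theta^*\|_\infty^2<\|\theta^*\|_2^2$, up to a null set of parameters.

## 2 RELATED WORK

**Stochastic Linear Bandits.** We study LinUCB (Dani et al., 2008; Abbasi-Yadkori et al., 2011). Lattimore & Szepesvári (2017) showed that optimism can abandon informative actions. Limiting allocations and central limit theorems are known for UCB (Khamaru & Zhang, 2024) and for LinUCB on the ball (Fan et al., 2025). Liu et al. (2026) obtain D-optimal limits for LinUCB when the gaps vanish. The inference in these works uses the rewards. We need a fixed-gap design limit as a tool, and prove it by a log-determinant argument in the tradition of Wynn (1970). The underlying optimality conditions are those of John (1948).

**IRL.** The closest works are ILB and Guo et al. (2022). We borrow ILB's device of minimizing a common width over linear constraints. Guo et al. read a gap from the confidence widths at an arm's last switch, and our use of bonuses extends that idea to coupled actions. Petriconi et al. (2026) recover the internal gaps of randomized multi-armed learners from estimated sampling probabilities. Inverting optimality conditions, as in Section 5, is standard in inverse optimization (Keshavarz et al., 2011).

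## 3 PROBLEM FORMULATION

**Stochastic Linear Bandits.** The action set $\mathcal A$ lies in the unit ball and spans $\mathbb R^d$, with $d\ge2$. Playing $a_t$ yields $x_t=\langle a_t,\theta^*\rangle+\eta_t$, where the $\eta_t$ are independent standard Gaussians. Put $\mu^*=\max_a\langle a,\theta^*\rangle$ and $\Delta_a=\mu^*-\langle a,\theta^*\rangle$.

**Demonstrator: LinUCB.** We use the version in ILB, with a fixed $\delta\in(0,1)$. Let
$$V_t=I+\sum_{s\le t}a_sa_s^\top,\qquad y_t=\sum_{s\le t}x_sa_s,\qquad \hat\theta_t=V_t^{-1}y_t,$$
$$\rho_t=\sqrt{\beta_t}=\sqrt d+\sqrt{2\log(1/\delta)+d\log(1+t/d)}.$$
The action $a_t$ maximizes the index
$$U_t(a)=\langle a,\hat\theta_{t-1}\rangle+\rho_t\|a\|_{V_{t-1}^{-1}}.$$
Ties are broken by a fixed order on finite sets, and by any measurable rule on the ball.

**Inverse Linear Bandits.** The observer sees only $a_1,\dots,a_T$. A function of the parameter is *learnable at $\theta^*$* if some sequence of estimators is consistent for it at almost every parameter in a neighborhood of $\theta^*$.

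**Contact Actions.** Except in Section 5 and Appendix C, $\mathcal A$ is finite, $0\notin\mathcal A$, and the optimal action $a^*$ is unique. Let $p_a$ be the projection of $a$ onto $H=(a^*)^\perp$. Define the positive definite operator $M=M(\theta^*)$ on $H$ by
$$M=\arg\max\{\log\det N:\ N\succ0,\ \ p_a^\top Np_a\le\Delta_a^2\ \text{ for all }a\ne a^*\}.\tag{1}$$
The maximizer is unique by strict concavity. We extend operators on $H$ by zero on $a^*$.

Geometrically, consider the parameters for which $a^*$ is optimal with reward $\mu^*$. Then $M$ describes the largest ellipsoid centered at $\theta^*$ inside this set.

The *contact set* $\mathcal C$ consists of the actions whose constraints in (1) are tight. The optimality conditions give weights $\lambda_a\ge0$ with
$$M^{-1}=\sum_{a\in\mathcal C}\lambda_ap_ap_a^\top.\tag{2}$$
Call $S\subseteq\mathcal C$ *supporting* if (2) has a nonnegative solution supported in $S$. Finally, set
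$$L=\operatorname{span}\{a-a^*:a\in\mathcal C\}.$$
By (2), $L$ projects onto $H$, so there are two cases. Either $L=\mathbb R^d$, or $L=v^\perp$ for a vector $v$ with $\langle a,v\rangle=1$ for all $a\in\mathcal C\cup\{a^*\}$.

We call $\theta^*$ *regular* if:

- **(R1)** the contact set is the same for all parameters near $\theta^*$;
- **(R2)** $\operatorname{span}\{a-a^*:a\in S\}=L$ for every supporting set $S$.

For every finite action set, almost every parameter is regular (Lemma 1). In almost sure statements, constants in $O(\cdot)$ may depend on the instance, $\delta$ and the sample path.

## 4 FUNDAMENTAL LIMITS WITHOUT THE OPTIMAL REWARD

Let $P_\theta$ denote the law of the *infinite* action sequence. When $L\ne\mathbb R^d$, watching forever does not resolve the missing direction.

**Theorem 1.** *If $L=v^\perp$, then $\|P_{\theta^*+sv}-P_{\theta^*}\|_{\rm TV}\to0$ as $s\to0$. Hence, for every sufficiently small $s\neq0$, every $z\notin L$, every $T$, and every estimator $\psi_T$ based on actions,*
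$$\max_{\theta\in\{\theta^*,\,\theta^*+sv\}}P_\theta\Big(|\psi_T-\langle z,\theta\rangle|\ge\tfrac12|s\langle z,v\rangle|\Big)\ge\tfrac14.$$

*Remark on shift invariance.* ILB argues that a common shift of all rewards leaves the law of the actions unchanged. For LinUCB, the ridge penalty breaks exact invariance. If $\mathcal A=\{e_1,e_2\}$ and $a_1=e_1$, then $a_2=e_1$ exactly when $x_1/2+\rho_2/\sqrt2\ge\rho_2$, and a shift changes the probability of this event. Theorem 1 recovers the intended impossibility, and it also applies when no common shift exists.

Our second bound is the benchmark for directions in $L$. For $h\in H$, write $\theta_h=\theta^*+h/\rho_T$. For large $T$, this parameter has the same optimal reward as $\theta^*$.

**Theorem 2.** *Let $z\in\mathbb R^d$, $r>0$ and $G\sim\mathcal N(0,z^\top Mz)$. For all estimators $\psi_T$, including those given the rewards and $\mu^*$,*
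$$\sup_{J\subset H\text{ finite}}\ \liminf_{T\to\infty}\ \max_{h\in J}\ \mathbb E_{\theta_h}\min\big\{\beta_T(\psi_T-\langle z,\theta_h\rangle)^2,\,r\big\}\ \ge\ \mathbb E\min\{G^2,r\}.$$

## 5 WARMUP: EXACT RECOVERY ON THE UNIT BALL

Let $\mathcal A$ be the unit ball. Write $w_t=\|a_t\|_{V_{t-1}^{-1}}$, $g_t=\rho_t/w_t$ and $u_t=U_t(a_t)$. The index is positively homogeneous with a positive maximum, so $\|a_t\|_2=1$. The Lagrange condition is $\hat\theta_{t-1}+g_tV_{t-1}^{-1}a_t=u_ta_t$, that is,
$$y_{t-1}=u_tV_{t-1}a_t-g_ta_t.\tag{3}$$
Since $y_t-y_{t-1}=x_ta_t$, two consecutive rounds give
$$g_{t+1}a_{t+1}=u_{t+1}V_ta_{t+1}-u_tV_{t-1}a_t+(g_t-x_t)a_t.\tag{4}$$
The observer can compute $a_t$, $V_{t-1}a_t$ and $V_ta_{t+1}$. If they are linearly independent, the coefficients in (4) reveal the reward. Let $\tau$ be the first round at which the played actions span three dimensions.

---
**Algorithm 1** Reward Reconstruction on the Ball

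1. For $\tau\le t<T$, solve $a_{t+1}/w_{t+1}=\alpha_tV_ta_{t+1}-\alpha_t'V_{t-1}a_t+\alpha_t''a_t$.
2. Find $\delta$ from $\rho_{\tau+2}/\rho_{\tau+1}=\alpha_\tau/\alpha'_{\tau+1}$.
3. **Return** the rewards $\tilde x_t=g_t-\rho_{t+1}\alpha_t''$, the value $\tilde\mu=\min_t\rho_{t+1}\alpha_t'$, and the parameter $\tilde\theta=\rho_T\alpha_{T-1}a_T-g_TV_{T-1}^{-1}a_T$.
---

**Theorem 3.** *Let $d\ge3$ and $\|\theta^*\|_2\le1$. Almost surely, whenever $T\ge\tau+2$, Algorithm 1 is well defined, $\tilde x_t=x_t$ for $\tau\le t<T$, and $\tilde\theta=\hat\theta_{T-1}$. With probability at least $1-\delta$, we have $\tau\le100$ and, for all $T\ge200$,*
$$\|\tilde\theta-\theta^*\|_{V_{T-1}}\le\rho_T,\qquad 0\le\tilde\mu-\mu^*\le4\rho_T\sqrt{d\log(1+T/d)/T}.$$

The pair $(V_{T-1},\hat\theta_{T-1})$ is a sufficient statistic for the first $T-1$ rounds. Hiding the rewards therefore costs at most one observation. Moreover, $\tilde\mu$ has the accuracy $O(d\log T/\sqrt T)$ that ILB's lower bound grants as side information.

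## 6 EFFICIENT INVERSE ESTIMATOR FOR FINITE ACTION SETS

On a finite set, each choice gives only inequalities. However, we show that the winning index stays very close to $\mu^*$, so that
$$-\rho_t\|a_t\|_{V_{t-1}^{-1}}\approx\langle a_t,\hat\theta_{t-1}\rangle-\mu^*.$$
The negative bonus thus acts as an observed reward with an unknown intercept. We fit it by an LP whose constraints are tightest in recent rounds. Write $\ell=\log\log T$.

---
**Algorithm 2** Reward Estimator for Finite Action Sets

1. For $\sqrt T\le t\le T$, set $B_t=(\sqrt d+\sqrt{d\log t})\,\|a_t\|_{V_{t-1}^{-1}}$ and $\omega_t=\sqrt{\log(T/t)+\ell}$.
2. Minimize $c$ over $(\theta,\mu,c)$ subject to $|\langle a_t,\theta\rangle+B_t-\mu|\le c\,\omega_t$ for all these $t$.
3. **Return** $(\tilde\theta,\tilde\mu)$ from any optimal solution.
---

**Theorem 4.** *Let $\theta^*$ be regular and put $\epsilon_T=\log\log T/\log T$.*

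1. *For every $z\in L$, almost surely $\langle z,\tilde\theta-\hat\theta_T\rangle=O(\epsilon_T)$.*
2. *For every $z\in L$ and $h\in H$, under $\theta_h$ we have $\rho_T\langle z,\tilde\theta-\theta_h\rangle\Rightarrow\mathcal N(0,z^\top Mz)$. The bound of Theorem 2 is therefore attained.*
3. *If $L=\mathbb R^d$, then almost surely $\tilde\mu-\mu^*=O(\epsilon_T)$.*
4. *If $\mu$ is instead fixed at a supplied value within $\kappa$ of $\mu^*$, then almost surely $\|\tilde\theta-\hat\theta_T\|_2=O(\epsilon_T+\kappa)$, whatever $L$ is.*

The demonstrator's own error has order $(\log T)^{-1/2}$. The error added by hiding the rewards is nearly the square of this. The main step in the proof is a structural property of LinUCB.

**Theorem 5.** *Let $\theta^*$ be regular. Almost surely, the following hold as $T\to\infty$, uniformly over $t\in[\sqrt T,T]$.*

1. *$U_t(a_t)=\mu^*+O(\epsilon_T)$.*
2. *The number of suboptimal plays in $[t,T]$ is $O(\omega_t^2)$.*
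3. *For some $t_T$ with $\log(T/t_T)=O(\ell)$, the actions in $[t_T,T]$ include $a^*$ and a supporting set.*

The difficulty is that playing one action moves the indices of all the others, and the weights in (2) need not be unique or positive. We therefore track the index gaps jointly, as a matrix that is pushed toward a polyhedral cone.

Theorems 1 and 4 together answer our question.

**Corollary 1.** *At a regular $\theta^*$, the functional $\langle z,\theta\rangle$ is learnable if and only if $z\in L$. The optimal reward is learnable if and only if $\mathcal C\cup\{a^*\}$ affinely spans $\mathbb R^d$. The observer can tell which case holds: almost surely, for large $T$, the differences of the actions played in $[\sqrt T,T]$ span exactly $L$.*

## 7 EXAMPLES

For multi-armed bandits, all actions lie in a hyperplane, so $\mu^*$ is never learnable. The following examples need no such symmetry.

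**Proposition 1.** *(a) If $d=2$, then for every finite action set, $\mu^*$ is not learnable at any regular parameter.*

*(b) Let $\mathcal A=\{\pm1/\sqrt d\}^d$, and let $\theta^*$ have no zero coordinate. If $(\theta_i^*)^2>\sum_{j\ne i}(\theta_j^*)^2$ for some $i$, then $L=e_i^\perp$. Otherwise $L=\mathbb R^d$.*

Thus, on the hypercube with $d\ge3$, each case of Corollary 1 occurs on a set of positive measure. When one coordinate dominates, LinUCB eventually stops varying it, and its size cannot be learned.

## 8 CONCLUSION

On a finite action set, the contact actions of (1) determine whether the optimal reward must be supplied. Wherever estimation is possible, the actions are as informative as the rewards to first order. These results are asymptotic and assume that $\delta$ does not depend on $T$. The reconstruction on the ball assumes exact maximization and exactly recorded actions. We leave open the finite case with $\delta=1/T$, and the optimal rate for $\mu^*$ when $L=\mathbb R^d$.

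## A PRELIMINARY LEMMAS AND DEFINITIONS

**Lemma 1.** *Almost every parameter has a unique optimal action and is regular.*

*Proof.* Ties occur on finitely many hyperplanes. Split the remaining parameters according to $(a^*,\mathcal C)$. This gives finitely many sets, which are semialgebraic by the Tarski–Seidenberg theorem. Their boundaries are null, so (R1) holds almost everywhere.

Suppose (R2) fails for $S$. Since $\{p_a:a\in S\}$ spans $H$, we have $\operatorname{span}\{a-a^*:a\in S\}=v^\perp$ for some $v\neq0$, and some $b\in\mathcal C$ has $\langle b-a^*,v\rangle\ne0$. Fix $(a^*,S,b)$.

The optimality conditions are sufficient, so $M$ equals the solution $M_S$ of (1) with only the constraints in $S$. Along any line parallel to $v$, the gaps in $S$ are constant, and hence so is $M_S$. Meanwhile $\Delta_b$ changes at a nonzero rate. Thus $\Delta_b=\|p_b\|_{M_S}$ at no more than one point of the line. Fubini's theorem and a finite union finish the proof. ∎

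On $H$, define
$$W_t=I+\sum_{s\le t}p_{a_s}p_{a_s}^\top,\qquad M_t=\beta_tW_{t-1}^{-1},\qquad \zeta_t=\sum_{s\le t}\eta_sp_{a_s}-p_{\theta^*},$$
where $p_{\theta^*}$ is the projection of $\theta^*$. Put $\hat\Delta_t(a)=\langle a^*-a,\hat\theta_{t-1}\rangle$. Direct calculation gives $\beta_t\sim d\log t$ and $b_t:=\beta_{t+1}-\beta_t=\Theta(1/t)$.

**Lemma 2.** *Almost surely, there are $O(\log t)$ suboptimal plays by round $t$, $\hat\theta_t\to\theta^*$, $M_t\to M$, and $U_t(a^*)=\mu^*+O(t^{-1/3})$. Moreover,*
$$U_t(a)-U_t(a^*)=\|p_a\|_{M_t}-\hat\Delta_t(a)+O(t^{-1/3}),\tag{5}$$
$$\hat\theta_t-\theta^*=W_t^{-1}\zeta_t+O(t^{-1/3}),\qquad \|V_t^{-1}\|=O(1/\log t).\tag{6}$$
*If $T^{1/4}-1\le s\le t\le T$ and $(s,t]$ contains $k$ suboptimal plays, then*
$$\|\hat\theta_t-\hat\theta_s\|_2=O\big(\sqrt{k\ell}/\log T+T^{-1/12}\big).\tag{7}$$

By (5), for $a\notin\mathcal C\cup\{a^*\}$, the difference $U_t(a)-U_t(a^*)$ tends to a negative constant. Such actions are played finitely often.

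*Proof.* **Counts.** Realize the total noise in the first $j$ plays of $a$ as a Gaussian random walk $\sigma_a(j)$. Gaussian tails and the Borel–Cantelli lemma give, almost surely,
$$|\sigma_a(j)-\sigma_a(i)|=O\big(\sqrt{(j-i)\log(j+1)}\big)\quad\text{for all }0\le i<j.\tag{8}$$
Let $n_t(a)$ count the plays of $a$. Then $V_t(\hat\theta_t-\theta^*)=\sum_a\sigma_a(n_t(a))\,a-\theta^*$ and $\|a\|^2_{V_t^{-1}}\le1/n_t(a)$. The law of the iterated logarithm gives $\|\hat\theta_t-\theta^*\|_{V_t}=O(\sqrt{\log\log t})$. Hence
$$U_t(a)=\langle a,\theta^*\rangle+(1+o(1))\rho_t\|a\|_{V_{t-1}^{-1}}.\tag{9}$$
A suboptimal action played at a late round therefore satisfies $\Delta_a\le2\rho_t/\sqrt{n_{t-1}(a)}$. This gives the $O(\log t)$ count. It follows that $n_t(a^*)\sim t$, which gives the estimate for $U_t(a^*)$.

**Removing the optimal direction.** In the decomposition $\mathbb Ra^*\oplus H$, the diagonal blocks of $V_t$ are $\Theta(t)$ and $W_t\succeq I$. The off-diagonal block is $O(\log t)$. Block inversion gives $V_t^{-1}=W_t^{-1}+O(t^{-1}\log^2t)$. This proves (5) and, with (8), the first part of (6).

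For large $t$, some round in $[t/2,t]$ plays $a^*$. Apply (9) at that round, and use the monotonicity of $W_t$ and $\rho_t/\rho_{t/2}\to1$. We obtain
$$\|p_a\|_{M_t}\le\Delta_a+o(1)\quad\text{for all }a.\tag{10}$$
The $p_a$ span $H$, so $M_t$ is bounded. All eigenvalues of $W_t$ are thus $\Theta(\log t)$. This proves the rest of (6), and also $\hat\theta_t\to\theta^*$. By (5), a suboptimal action played at round $t$ has $\|p_a\|_{M_t}\ge\Delta_a-o(1)$.

**Convergence.** Let $\nu_i$ be the eigenvalues of $MW/\beta$ on $H$, and define
$$\Phi(W,\beta)=\operatorname{tr}(MW)-\beta\log\det(MW/\beta)-(d-1)\beta=\beta\sum_i(\nu_i-\log\nu_i-1).$$
We follow $\Phi(W_{t-1},\beta_t)$ through one round. An optimal play leaves $W$ unchanged. A suboptimal play of $a$ changes $\Phi$ by
$$\|p_a\|_M^2-\beta_t\log\big(1+\|p_a\|^2_{M_t}/\beta_t\big)\le\Delta_a^2-\Delta_a^2+o(1).$$
On $[\beta_t,\beta_{t+1}]$ we have $\partial_\beta\Phi(W_t,\beta)\le\log\det M_{t+1}-\log\det M$. This is at most $o(1)$, since (10) makes $(1-o(1))M_{t+1}$ feasible in (1). Summing gives $\Phi(W_{t-1},\beta_t)=o(\log t)$. Every $\nu_i$ therefore tends to $1$, so $M_t\to M$.

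**Increments.** By (8), $\|\zeta_t-\zeta_s\|=O(\sqrt{k\ell})$ and $\|\zeta_s\|=O(\sqrt{\ell\log T})$. Also $\|W_t^{-1}-W_s^{-1}\|=O(k/\log^2T)$ and $k=O(\log T)$. Substituting in (6) gives (7). ∎

## B MISSING PROOFS IN SECTION 4

### B.1 PROOF OF THEOREM 1

Fix $\varepsilon>0$. By Lemma 2, there are deterministic $\gamma>0$ and $t_0$ such that the following both hold with probability at least $1-\varepsilon$ under $\theta^*$:

- the first $t_0$ actions span $\mathbb R^d$;
- $U_t(a)\le U_t(a^*)-\gamma$ for all $t>t_0$ and all $a\notin\mathcal C\cup\{a^*\}$.

**Coupling the first $t_0$ rounds.** Fix a spanning string of $t_0$ actions. On the event that it is played, $\hat\theta_{t_0}$ is a fixed surjective linear image of the reward vector. Its law on this event, under $\theta^*+sv$, therefore has a Lebesgue density $f_s$.

The relative entropy between the two histories is at most $t_0s^2\|v\|^2/2$, so $f_s\to f_0$ in $L^1$. Translation is continuous in $L^1$, so $f_s(\cdot+sv)\to f_0$ as well. There are finitely many strings. For small $s$, we can thus couple the two runs so that, with probability at least $1-2\varepsilon$, their first $t_0$ actions agree and $\hat\theta'_{t_0}=\hat\theta_{t_0}+sv$. Primes refer to the run under $\theta^*+sv$.

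**Coupling the rest.** Give both runs the same fresh noise. Suppose their actions agree before round $t$ and $y'_{t-1}=y_{t-1}+sV_{t-1}v$. Then $U'_t(a)=U_t(a)+s\langle a,v\rangle$, so all indices in $\mathcal C\cup\{a^*\}$ move by the same amount $s$.

If $2|s|\|v\|<\gamma$, then on the event above no other action wins in either run. Hence $a'_t=a_t$ and $y'_t=y_t+sV_tv$. By induction, the infinite sequences agree with probability at least $1-3\varepsilon$.

Finally, take $s$ so small that the total variation distance is at most $1/2$. No value is within less than $|s\langle z,v\rangle|/2$ of both targets, so the two error probabilities sum to at least $1/2$. ∎

### B.2 PROOF OF THEOREM 2

Let $\xi_T=\rho_T^{-1}\sum_{t\le T}\eta_tp_{a_t}$. Its predictable covariance $(W_T-I)/\beta_T$ tends to $M^{-1}$. The conditional Lindeberg condition holds because there are $O(\log T)$ nonzero Gaussian increments, each of variance $O(1/\log T)$. The martingale central limit theorem gives $\xi_T\Rightarrow\mathcal N(0,M^{-1})$ on $H$.

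For the full history, the log-likelihood ratio of $\theta_h$ to $\theta^*$ is
$$\langle h,\xi_T\rangle-\frac{h^\top(W_T-I)h}{2\beta_T}=\langle h,\xi_T\rangle-\tfrac12h^\top M^{-1}h+o_P(1).\tag{11}$$
The model is thus locally asymptotically normal with information $M^{-1}$. In such a model, for any symmetric quasiconvex loss, the local asymptotic minimax risk for $\langle z,h\rangle$ is at least the expected loss of $\mathcal N(0,z^\top Mz)$ (van der Vaart & Wellner, 1996, Theorem 3.11.5). Apply this to the loss $\min\{x^2,r\}$. ∎

## C MISSING PROOFS IN SECTION 5

We prove Theorem 3.

**Cyclic subspaces.** Let $E_t=\operatorname{span}(a_1,\dots,a_t)$ and $\mathcal K(V,a)=\operatorname{span}\{V^ja:j\ge0\}$. We claim that, almost surely,
$$\mathcal K(V_{t-1},a_t)=\mathcal K(V_t,a_t)=E_t\quad\text{for all }t.$$
A subspace containing $a_t$ is invariant under $V_{t-1}$ if and only if it is invariant under $V_t$. This gives the first equality. Both spaces lie in the invariant subspace $E_t$, and the case $t=1$ is clear.

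Assume the claim at $t$, and let $k=\dim E_t$. For $y=y_{t-1}+xa_t$, consider the determinant in $E_t$ of $(y,V_ty,\dots,V_t^{k-1}y)$. It is a polynomial in $x$ whose $x^k$ coefficient is nonzero. Since $x_t$ has a conditional density, $\mathcal K(V_t,y_t)=E_t$ almost surely. By (3), $y_t\in\mathcal K(V_t,a_{t+1})$. This last space therefore contains $E_t$ and $a_{t+1}$, which proves the claim.

**Independence.** For $t\ge\tau$, the claim shows that $a_t,V_ta_t,V_t^2a_t$ are independent. Suppose $V_ta_{t+1}$ lies in the plane
$$\operatorname{span}(a_t,V_{t-1}a_t)=\operatorname{span}(a_t,V_ta_t).$$
By (4), so does $a_{t+1}$. Its coefficient on $V_ta_t$ must vanish, since $V_t^2a_t$ is outside the plane. Hence $a_{t+1}=\pm a_t$.

Compare coefficients in (4), using $V_ta_t=V_{t-1}a_t+a_t$ and $u_t,u_{t+1}>0$. The sign must be positive, $u_{t+1}=u_t$, and
$$x_t=u_t+g_t-\rho_{t+1}/\|a_t\|_{V_t^{-1}}.$$
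The right side is determined before $x_t$ is drawn, so this event has probability zero.

**Reconstruction.** By (4), the unique solution in Step 1 is
$$(\alpha_t,\alpha_t',\alpha_t'')=(u_{t+1},\,u_t,\,g_t-x_t)/\rho_{t+1}.$$
The true $\delta$ therefore solves the equation in Step 2. The derivative of $\log\rho_t$ with respect to $2\log(1/\delta)$ is $1/(2\rho_t(\rho_t-\sqrt d))$, which strictly decreases in $t$. The ratio in Step 2 is thus strictly monotone in $\delta$, and the solution is unique. With (3), we get $\tilde x_t=x_t$, $\tilde\theta=\hat\theta_{T-1}$ and $\tilde\mu=\min_{\tau\le t<T}u_t$.

**Error bounds.** We use two results of Abbasi-Yadkori et al. (2011). With probability at least $1-\delta$, $\|\hat\theta_{t-1}-\theta^*\|_{V_{t-1}}\le\rho_t$ for all $t$. Also, $\sum_{t\le T}w_t^2\le2d\log(1+T/d)$. On the former event, $\mu^*\le u_t\le\mu^*+2\rho_tw_t$.

Suppose $\tau>100$. A unit vector orthogonal to $E_{100}$ has index $\rho_t$ in each round $t\le100$, so $\rho_t\le1+2\rho_tw_t$. Since $\rho_t>2.5$, this forces $w_t\ge0.3$. Then
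$$\det V_{100}=\prod_{t\le100}(1+w_t^2)\ge1.09^{100}>5000.$$
But $V_{100}-I$ has rank at most two and trace $100$, so $\det V_{100}\le51^2$, a contradiction.

For $T\ge200$, the minimum defining $\tilde\mu$ thus covers at least $T/2$ rounds. One of them has $w_t^2\le4d\log(1+T/d)/T$, which gives the bound. ∎

## D MISSING PROOFS IN SECTIONS 6 AND 7

### D.1 PROOF OF THEOREM 5

Fix a sample path on which Lemma 2 holds. We consider rounds in $[T^{1/4},T]$ with $T$ large, so only actions in $\mathcal C\cup\{a^*\}$ are played. Matrices carry the trace inner product and the Frobenius norm.

**Step 1: A matrix of index gaps.** Put $Q_a=M^{1/2}p_ap_a^\top M^{1/2}$ and $\mathcal S=\operatorname{span}\{Q_a:a\in\mathcal C\}$. Then $Q_{a^*}=0$, $\operatorname{tr}Q_a=\Delta_a^2>0$ on $\mathcal C$, and $\sum_a\lambda_aQ_a=I$.

Let $\Gamma(N)$ be the orthogonal projection of $M^{-1/2}NM^{-1/2}$ onto $\mathcal S$. It satisfies $\langle Q_a,\Gamma(N)\rangle=p_a^\top Np_a$ for $a\in\mathcal C$.

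For $\theta$ near $\theta^*$, set $Z(\theta)=\Gamma(M(\theta))$. By (R1), $\langle Q_a,Z(\theta)\rangle=\langle a^*-a,\theta\rangle^2$ for all $a\in\mathcal C$. These linear equations determine $Z(\theta)\in\mathcal S$, so $Z$ is Lipschitz near $\theta^*$. Also $Z(\theta^*)=I$. Define
$$X_t=\beta_t\big(Z(\hat\theta_{t-1})-\Gamma(M_t)\big).$$
Lemma 2 gives $X_t=o(\log t)$. By (5), for $a\in\mathcal C$,
$$\langle Q_a,X_t\rangle=\beta_t\big(\hat\Delta_t(a)^2-\|p_a\|_{M_t}^2\big)=(2\Delta_a+o(1))\,\beta_t\big(U_t(a^*)-U_t(a)\big)+o(1).\tag{12}$$
Hence $\langle Q_{a_t},X_t\rangle\le1$ in every round. If $a_t=a^*$, then $\langle Q_a,X_t\rangle\ge-1$ for all $a\in\mathcal C$.

Let $D_t$ be the distance from $X_t$ to the cone
$$F=\{X\in\mathcal S:\ \operatorname{tr}X\le0,\ \ \langle Q_a,X\rangle\ge0\text{ for all }a\in\mathcal C\}.$$
By Hoffman (1952), the distance to a nonempty polyhedron is at most a constant times the largest violation of its defining inequalities. In an optimal round, $\operatorname{tr}X_t=\sum_a\lambda_a\langle Q_a,X_t\rangle\ge-\sum_a\lambda_a$. Thus, for some $c_1>0$,
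$$\operatorname{tr}X_t\ge c_1D_t-O(1)\quad\text{whenever }a_t=a^*.\tag{13}$$

**Step 2: Increments.** The *weight* of a window $[s,t)$ is $k+\beta_t-\beta_s$, where $k$ counts its suboptimal plays. Since $M_t\to M$ and $W_t^{-1}-W_{t-1}^{-1}=-W_t^{-1}p_{a_t}p_{a_t}^\top W_{t-1}^{-1}$,
$$\Gamma(\beta_{t+1}M_{t+1}-\beta_tM_t)=2b_tI-Q_{a_t}+o(1)\big(b_t+\mathbf 1\{a_t\ne a^*\}\big).$$
By (7) and the Lipschitz property of $Z$,
$$\beta_tZ(\hat\theta_{t-1})-\beta_sZ(\hat\theta_{s-1})=(\beta_t-\beta_s)(I+o(1))+O(\sqrt{k\ell})+o(1).$$
Consequently, for every $\varepsilon>0$ there is a $K$ with the following property. For large $T$, every $R\ge K\ell$, and every window of weight at most $2R$,
$$\Big\|X_t-X_s-\sum_{j=s}^{t-1}(Q_{a_j}-b_jI)\Big\|\le\varepsilon R.\tag{14}$$
We take $T$ large enough that $\varepsilon K\ell\ge1$.

**Step 3: An energy inequality.** This step adapts the squared-distance estimate for reflected paths (Tanaka, 1979). Constants in this step and the next depend only on the instance.

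For a window as in (14), let $f\in F$ be nearest to $X_s$. For $s\le u\le t$, put
$$Y_u=X_s-f+\sum_{j=s}^{u-1}(Q_{a_j}-b_jI).$$
By (14), $\|X_u-f-Y_u\|\le\varepsilon R$. In particular, $D_u\le\|Y_u\|+\varepsilon R$. We bound the one-round change of $\|Y_u\|^2$ in two cases.

- *Suboptimal round.* Since $\langle Q_{a_u},X_u\rangle\le1$ and $\langle Q_{a_u},f\rangle\ge0$, we have $\langle Q_{a_u},Y_u\rangle\le O(\varepsilon R)$. Also $b_u\operatorname{tr}Y_u=o(1)$, because $b_u=O(T^{-1/4})$ and $Y_u$ is at most logarithmic in $T$. The change is at most $O(\varepsilon R)$.
- *Optimal round.* By (13) and $\operatorname{tr}f\le0$, we have $\operatorname{tr}Y_u\ge c_1D_u-O(\varepsilon R)$. The change is at most $b_u\big(-2c_1D_u+O(\varepsilon R)\big)$.

Summing over the window gives
$$\|Y_t\|^2+2c_1\sum_{u\in[s,t):\ a_u=a^*}b_uD_u\ \le\ D_s^2+O(\varepsilon R^2).\tag{15}$$

**Step 4: Contraction over a block.** Choose $\gamma>0$ small in terms of the instance, and set $\varepsilon=\gamma^4$. An *$R$-block* is a window of weight between $R$ and $2R$. Suppose an $R$-block $[s,t)$ starts with $D_s\le\gamma R$.

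Applying (15) to initial segments gives $\|Y_u\|\le2\gamma R$ throughout. Therefore
$$D_u\le3\gamma R\quad(s\le u\le t),\qquad\Big\|\sum_{j=s}^{t-1}Q_{a_j}-(\beta_t-\beta_s)I\Big\|\le3\gamma R.\tag{16}$$
Taking traces gives $k=O(\beta_t-\beta_s+\gamma R)$. The weight is at least $R$, so $\beta_t-\beta_s\ge c_2R$ for a constant $c_2>0$ independent of small $\gamma$.

Suboptimal rounds contribute only $o(1)$ to $\sum_ub_u=\beta_t-\beta_s$. Optimal rounds thus contribute at least $c_2R/2$. By (15), some optimal round $u$ has $D_u=O(\gamma^2R)$. Applying (15) afresh to $[u,t)$ gives $D_t=O(\gamma^2R)$. For small $\gamma$, we conclude that
$$D_t\le\gamma R/2.\tag{17}$$

Let $S$ be the set of contact actions played in the block. By (16), $I$ is within $3\gamma/c_2$ of the cone generated by $\{Q_a:a\in S\}$. There are finitely many such cones, and each is closed. For small $\gamma$, this cone must contain $I$. So the block plays both $a^*$ and a supporting set.

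**Step 5: Chaining blocks.** Starting at $s_0=\lceil T^{1/4}\rceil$, cut consecutive $R_j$-blocks, where
$$R_0=\max\{D_{s_0}/\gamma,\ K\ell\},\qquad R_{j+1}=\max\{R_j/2,\ K\ell\}.$$
End each block as soon as its weight reaches $R_j$. Each round adds at most $2$ to the weight, so these are indeed $R_j$-blocks. By (17), block $j$ starts at distance at most $\gamma R_j$ from $F$.

The blocks with $R_j>K\ell$ have total weight at most $4R_0=o(\log T)$, so they end before round $\sqrt T$. The bound (16) also holds on the last, incomplete window. Hence $D_t=O(\ell)$ throughout $[\sqrt T,T]$.

It follows that $\langle Q_a,X_t\rangle\ge-O(\ell)$ for $a\in\mathcal C$. By (12), $0\le U_t(a_t)-U_t(a^*)\le O(\epsilon_T)$, which with Lemma 2 proves part 1.

Each complete block has weight at most $2/c_2$ times its increase in $\beta$. So $[t,T]$ contains $O(\beta_T-\beta_t+\ell)$ suboptimal plays. Since $\beta_T-\beta_t=\Theta(\log(T/t))$, this proves part 2.

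For part 3, let $t_T$ be the start of the last complete block. Then $\beta_T-\beta_{t_T}\le3K\ell$, and Step 4 applies to that block. ∎

### D.2 PROOF OF THEOREM 4

**Feasibility.** We have $\rho_t-\sqrt d-\sqrt{d\log t}=O(1/\sqrt{\log t})$. By (6), $B_t$ differs from the true bonus by $O(1/\log T)$. Parts 1 and 2 of Theorem 5, together with (7), give
$$|\langle a_t,\hat\theta_T\rangle+B_t-\mu^*|\le O(\epsilon_T)+\|\hat\theta_T-\hat\theta_{t-1}\|_2=O\big(\sqrt\ell\,\omega_t/\log T\big).$$
So $(\hat\theta_T,\mu^*)$ is feasible with $c=O(\sqrt\ell/\log T)$, and the optimal $c$ is no larger.

**Tracking.** For $t\ge t_T$ we have $\omega_t=O(\sqrt\ell)$. Subtracting the constraints for the two feasible points gives
$$\langle a_t,\tilde\theta-\hat\theta_T\rangle-(\tilde\mu-\mu^*)=O(\epsilon_T)\qquad(t_T\le t\le T).\tag{18}$$
These actions include $a^*$ and a supporting set $S$. By (R2), the vectors $a-a^*$ with $a\in S$ span $L$. There are finitely many choices of $S$, so part 1 follows with a uniform constant. If $L=\mathbb R^d$, substituting part 1 into (18) gives part 3.

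If $\mu$ is supplied, then $(\hat\theta_T,\mu)$ is feasible after increasing $c$ by $\kappa/\sqrt\ell$. Hence $\langle a,\tilde\theta-\hat\theta_T\rangle=O(\epsilon_T+\kappa)$ on $S\cup\{a^*\}$, which spans $\mathbb R^d$. This proves part 4.

**Efficiency.** For $z\in L$, part 1 and (6) give
$$\rho_T\langle z,\tilde\theta-\theta^*\rangle=z^\top M\xi_T+o_P(1).$$
By (11) and Le Cam's first lemma, the laws under $\theta_h$ are contiguous to those under $\theta^*$, so this expansion persists. By his third lemma, $\xi_T\Rightarrow\mathcal N(M^{-1}h,M^{-1})$ under $\theta_h$. Subtracting $\langle z,h\rangle$ proves part 2. ∎

### D.3 PROOF OF COROLLARY 1

By (R1), $a^*$ and $L$ are constant near $\theta^*$. For $z\in L$, Lemmas 1 and 2 and Theorem 4 give learnability.

Now let $z\notin L=v^\perp$, and suppose an estimator is consistent almost everywhere near $\theta^*$. By Fubini's theorem, it is consistent at some nearby $\theta$ and at $\theta+sv$ for almost every small $s$. This contradicts Theorem 1 applied at $\theta$.

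Near $\theta^*$, the optimal reward is $\langle a^*,\theta\rangle$, and $a^*\in L$ exactly when $L=\mathbb R^d$. The last claim follows from Lemma 2, part 3 of Theorem 5, and (R2). ∎

### D.4 PROOF OF PROPOSITION 1

(a) Here $H$ is a line, so any single contact action is supporting. By (R2), $\dim L=1$.

(b) By symmetry, assume every $\theta_i^*>0$. Let $\bar e_i$ be the projection of $e_i$ onto $H$. The action that flips the coordinates in $J$ imposes the constraint
$$\Big\|\sum_{i\in J}\bar e_i\Big\|_M\le\sum_{i\in J}\theta_i^*.$$
By the triangle inequality, this follows from the singleton constraints. It can be tight only if the singleton constraint of each $i\in J$ is tight. So we may keep only the singletons in (1), and
$$L=\operatorname{span}\{e_i:\|\bar e_i\|_M=\theta^*_i\}.$$

Let $M^{(i)}$ solve the singleton program without constraint $i$. The vectors $\bar e_j$, $j\ne i$, form a basis of $H$. By Hadamard's inequality, they are orthogonal under $M^{(i)}$, with lengths $\theta_j^*$. Since $\sum_j\bar e_j=0$,
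$$\|\bar e_i\|^2_{M^{(i)}}=\sum_{j\ne i}(\theta_j^*)^2.$$
Constraint $i$ is slack at $M$ if and only if it is slack at $M^{(i)}$, because either condition implies $M=M^{(i)}$. It is therefore slack exactly when $(\theta_i^*)^2>\sum_{j\ne i}(\theta_j^*)^2$. At most one index can satisfy this inequality, which proves the claim. ∎
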